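# A Short Proof of the Mistake Bound for Confidence-Weighted Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence-weighted (CW) learning trains a linear classifier online by updating the mean and covariance of a Gaussian over its weights. Crammer, Dredze and Pereira [4] proved a mistake bound for the exact form of the update by tracking the KL divergence to a reference Gaussian. We give an elementary proof that rests on one identity for a quadratic potential. It needs no surrogate loss, projection theorem or determinant identity. The same identity removes one of the theorem's two hypotheses and improves the mistake bound by a factor of at least $1+\phi^2$, where $\phi$ is the confidence parameter. The resulting constant is optimal. We also restore a factor that is missing from the middle term of the published statement.

## 1 Introduction

The perceptron and passive-aggressive (PA) algorithms have short mistake-bound proofs [8, 3], which measure the progress of the weight vector toward a fixed separator. CW learning [7] also maintains a covariance matrix, so the geometry in which progress is measured changes with every update.

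Crammer *et al.* [4] handle this by comparing the learner's whole distribution with a reference Gaussian $\mathcal N(\boldsymbol\mu^*,\Sigma^*)$. They split the change in KL divergence into three terms, bound each by a different argument, and pass to mistakes through a purpose-built loss function.

We show that it is enough to follow the quantity
$$(2\boldsymbol\mu^*-\boldsymbol\mu)^\top\Sigma^{-1}\boldsymbol\mu ,$$
where $\boldsymbol\mu$ and $\Sigma$ are the learner's parameters. It starts at zero and never exceeds $\boldsymbol\mu^{*\top}\Sigma^{-1}\boldsymbol\mu^*$. The mean update and the covariance update each increase it, so there are no error terms to control. On a mistake, they together increase it by at least $\phi^2$.

We first recall the algorithm and read the facts we need off its formulas. We then state the bound, show that it is attained, and discuss earlier work. The proof of the bound is in the appendix. No step relies on a result from [4].

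## 2 Confidence-Weighted Linear Classification

We study the full-covariance algorithm CW-Stdev of [4]. Its confidence level $\eta\in(1/2,1)$ enters through $\phi=\Phi^{-1}(\eta)>0$, where $\Phi$ is the standard normal distribution function. Write $\psi=1+\phi^2/2$ and $\xi=1+\phi^2$.

The learner starts from $\boldsymbol\mu_1=\mathbf 0$ and $\Sigma_1=I$. On round $i$ it sees $\boldsymbol x_i\in\mathbb R^d$, predicts $\operatorname{sign}(\boldsymbol\mu_i\cdot\boldsymbol x_i)\in\{-1,+1\}$ with ties broken arbitrarily, and is given the label $y_i\in\{-1,+1\}$. It then computes
$$m_i=y_i(\boldsymbol\mu_i\cdot\boldsymbol x_i),\qquad v_i=\boldsymbol x_i^\top\Sigma_i\boldsymbol x_i,\qquad
\alpha_i=\max\left\{0,\ \frac{-m_i\psi+\sqrt{m_i^2\phi^4/4+v_i\phi^2\xi}}{v_i\xi}\right\},\tag{1}$$
$$u_i=\frac14\left(-\alpha_iv_i\phi+\sqrt{\alpha_i^2v_i^2\phi^2+4v_i}\right)^2,\qquad
\beta_i=\frac{\alpha_i\phi}{\sqrt{u_i}+v_i\alpha_i\phi},\tag{2}$$
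and sets
$$\boldsymbol\mu_{i+1}=\boldsymbol\mu_i+\alpha_iy_i\Sigma_i\boldsymbol x_i,\qquad
\Sigma_{i+1}=\Sigma_i-\beta_i\Sigma_i\boldsymbol x_i\boldsymbol x_i^\top\Sigma_i .\tag{3}$$

Instances are nonzero, as (1) requires. The parameters change only when $\alpha_i>0$, and every mistake has $m_i\le0$.

## 3 Update Rule

The update was designed in [4] to add a rank-one term to $\Sigma_i^{-1}$ and to meet a confidence constraint with equality. To keep the paper self-contained, we check both properties from (1)–(3).

Assume inductively that $\Sigma_i$ is positive definite, so $v_i>0$. By (2), $\sqrt{u_i}$ is the unique positive root of
$$t^2+\alpha_iv_i\phi\,t=v_i .\tag{4}$$
Let $\zeta_i=\alpha_i\phi/\sqrt{u_i}\ge0$. Putting $t=\sqrt{u_i}$ in (4) and dividing by $u_iv_i$ gives $1/v_i+\zeta_i=1/u_i$. Since $\beta_i=\zeta_i/(1+\zeta_iv_i)$, we also have
$$\Sigma_{i+1}\left(\Sigma_i^{-1}+\zeta_i\boldsymbol x_i\boldsymbol x_i^\top\right)=I+(\zeta_i-\beta_i-\beta_i\zeta_iv_i)\,\Sigma_i\boldsymbol x_i\boldsymbol x_i^\top=I .$$
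In particular, $\Sigma_{i+1}$ is positive definite.

Next, denote the margin after the update by
$$s_i=y_i(\boldsymbol\mu_{i+1}\cdot\boldsymbol x_i)=m_i+\alpha_iv_i .\tag{5}$$
Suppose $\alpha_i>0$. Because $\psi^2-\xi=\phi^4/4$, formula (1) says that $\alpha_iv_i$ is the larger root of
$$q(a)=\xi a^2+2\psi m_ia+m_i^2-\phi^2v_i=(m_i+a)^2+\phi^2a(m_i+a)-\phi^2v_i .$$
As $q(-m_i)<0$, this root exceeds $-m_i$, so $s_i>0$. The equation $q(\alpha_iv_i)=0$ then says that $s_i/\phi$ is a positive root of (4), so it equals $\sqrt{u_i}$. We have shown the following.

**Lemma 1** *Every $\Sigma_i$ is positive definite, and*
$$\Sigma_{i+1}^{-1}=\Sigma_i^{-1}+\zeta_i\boldsymbol x_i\boldsymbol x_i^\top,\qquad \zeta_i=\frac1{u_i}-\frac1{v_i}\ge0 .\tag{6}$$
*If $\alpha_i>0$, then $s_i=\phi\sqrt{u_i}>0$.*

## 4 Analysis

We first state the bound and compare it with the published one. We then give a sequence on which it is exact.

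### 4.1 The Mistake Bound

**Theorem 2** *Run the algorithm (1)–(3) on $(\boldsymbol x_1,y_1),\dots,(\boldsymbol x_n,y_n)$. Let $\boldsymbol\mu^*$ satisfy*
$$y_i(\boldsymbol\mu^*\cdot\boldsymbol x_i)\ \ge\ y_i(\boldsymbol\mu_{i+1}\cdot\boldsymbol x_i)\qquad\text{whenever }\alpha_i>0 .\tag{7}$$
*Then, for every positive definite $\Sigma^*$,*
$$\text{no. mistakes}\ \le\ \frac{1+\phi^2}{\phi^2}\sum_i\alpha_i^2v_i\ \le\ \frac{1+\phi^2}{\phi^2}\left(-\log\det\Sigma^*+\operatorname{Tr}(\Sigma^*)+\boldsymbol\mu^{*\top}\Sigma_{n+1}^{-1}\boldsymbol\mu^*-d\right).\tag{8}$$
*Moreover,*
$$\text{no. mistakes}\ \le\ \frac1{\phi^2}\,\boldsymbol\mu^{*\top}\Sigma_{n+1}^{-1}\boldsymbol\mu^* .\tag{9}$$

See the appendix for the proof.

The chain (8) is Theorem 4 of [4], with two differences. First, that theorem also assumes $\boldsymbol x_i^\top\Sigma^*\boldsymbol x_i\le\boldsymbol x_i^\top\Sigma_{i+1}\boldsymbol x_i$ whenever $\alpha_i>0$. We do not need this assumption.

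Second, its middle term is printed as $\sum_i\alpha_i^2v_i$, without the factor $(1+\phi^2)/\phi^2$. This is evidently a misprint. The argument in [4] (Lemma 5, property 6, and Lemma 7) includes the factor, and Section 4.2 shows that the first inequality is false without it. Since the factor exceeds one, (8) implies both of the other printed claims: the right-hand side bounds the number of mistakes, and it bounds $\sum_i\alpha_i^2v_i$.

The sharper bound (9) takes a simple form under a margin assumption. Suppose that $y_i(\boldsymbol w\cdot\boldsymbol x_i)\ge\|\boldsymbol x_i\|$ for all $i$. Lemma 1 gives $\Sigma_i\preceq I$ and $u_i\le v_i\le\|\boldsymbol x_i\|^2$, so $\boldsymbol\mu^*=\phi\boldsymbol w$ satisfies (7). Hence
$$\text{no. mistakes}\ \le\ \boldsymbol w^\top\Sigma_{n+1}^{-1}\boldsymbol w .$$
This choice of $\boldsymbol\mu^*$ comes from [4], where it yields $1+\phi^2$ times the same quantity, plus a nonnegative covariance term. As in [4], all of these bounds depend on the algorithm's output $\Sigma_{n+1}$.

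### 4.2 Tightness

Take $n=d$, let $\boldsymbol x_i=\boldsymbol e_i$ be the standard basis vectors, and let each label be the opposite of the prediction. Round $i$ affects only coordinate $i$, so
$$m_i=0,\qquad v_i=1,\qquad \alpha_i=s_i=\phi/\sqrt\xi,\qquad u_i=1/\xi .$$
The final parameters are $\boldsymbol\mu_{n+1}=(\phi/\sqrt\xi)(y_1,\dots,y_d)^\top$ and $\Sigma_{n+1}=I/\xi$. Taking them as $\boldsymbol\mu^*$ and $\Sigma^*$ satisfies (7), as well as the additional assumption of [4]. We obtain
$$\text{no. mistakes}=d,\qquad \sum_i\alpha_i^2v_i=\frac{\phi^2}{1+\phi^2}\,d,\qquad \boldsymbol\mu^{*\top}\Sigma_{n+1}^{-1}\boldsymbol\mu^*=\phi^2d .$$
Thus (9) and the first inequality of (8) hold with equality, for every $d$ and $\phi$. In particular, the number of mistakes exceeds $\sum_i\alpha_i^2v_i$.

The last conclusion does not depend on ties. Take all labels $+1$, with $\boldsymbol x_1=\boldsymbol e_1$ and $\boldsymbol x_i=\boldsymbol e_i-\varepsilon\boldsymbol e_1$ for $2\le i\le d$. The instances are linearly independent, so some $\boldsymbol\mu^*$ satisfies (7), and $\Sigma^*=\Sigma_{n+1}$ meets the additional assumption. For $i\ge2$, coordinate $i$ of $\boldsymbol\mu_i$ is still zero, so $m_i=-\varepsilon(\boldsymbol\mu_i\cdot\boldsymbol e_1)$. As $\varepsilon\downarrow0$, continuity gives $\boldsymbol\mu_i\cdot\boldsymbol e_1\to\phi/\sqrt\xi$ and $\sum_i\alpha_i^2v_i\to d-d/\xi$. For $d>\xi$ and small $\varepsilon>0$, there are therefore $d-1$ strictly negative margins, while $\sum_i\alpha_i^2v_i<d-1$.

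## 5 Related Work

CW learning was introduced by Dredze *et al.* [7] and is treated at length in [5]. The closest work to ours is the proof in the appendix of [4], which is the only earlier proof of the theorem that we know. Wang *et al.* [10] state an analogous bound for a soft-margin variant and refer to the lemmas of [4] for its proof.

From [4] we keep the telescoping sum and the separation of each update into a mean step and a rank-one covariance step. That proof treats the mean step by recasting it as a projection and invoking a theorem on Bregman projections [1]. It treats the covariance part of the divergence with a determinant identity from [2], a logarithmic inequality, and the assumption on $\Sigma^*$. It counts mistakes through a confidence loss, whose shape it determines by differentiating twice. Here the identity (11) and a one-line consequence of (1) replace these arguments. The better constant in (9) comes from keeping the term $\zeta_is_i^2$, which is discarded in Eq. (37) of [4].

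Quadratic potentials of this kind are standard. For $\Sigma=I$, ours is $\|\boldsymbol\mu^*\|^2-\|\boldsymbol\mu^*-\boldsymbol\mu\|^2$, the measure of progress used for PA [3]. Its two components, $\boldsymbol\mu^{*\top}\Sigma^{-1}\boldsymbol\mu$ and $\boldsymbol\mu^\top\Sigma^{-1}\boldsymbol\mu$, are second-order versions of the quantities in Novikoff's argument [8]. They appear in the analyses of the second-order perceptron [2] and of AROW [6]. The upper bound in (10) is the quadratic case of the Fenchel–Young step that Orabona *et al.* [9] use for time-varying regularizers. Our contribution is the observation that this potential alone gives the CW theorem, with the optimal constant in (9).

## 6 Conclusion

We proved the mistake bound for exact CW learning by expanding the increment of one quadratic potential. The reference covariance turns out to be unnecessary, and the same calculation gives a smaller bound that is attained in every dimension and for every confidence level.

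## Appendix: Proofs

### Theorem 2

Let $P_i=(2\boldsymbol\mu^*-\boldsymbol\mu_i)^\top\Sigma_i^{-1}\boldsymbol\mu_i$ and $B=\boldsymbol\mu^{*\top}\Sigma_{n+1}^{-1}\boldsymbol\mu^*$. Since $P_1=0$,
$$\sum_{i=1}^n(P_{i+1}-P_i)=P_{n+1}=B-(\boldsymbol\mu^*-\boldsymbol\mu_{n+1})^\top\Sigma_{n+1}^{-1}(\boldsymbol\mu^*-\boldsymbol\mu_{n+1})\le B .\tag{10}$$

Rounds with $\alpha_i=0$ contribute nothing to the sum. On any other round, write $r_i=y_i(\boldsymbol\mu^*\cdot\boldsymbol x_i)$. By (7) and Lemma 1, $2r_i-s_i\ge s_i>0$. Using (3) and (6), and then (5),
$$\begin{aligned}
P_{i+1}-P_i&=(2\boldsymbol\mu^*-\boldsymbol\mu_{i+1}-\boldsymbol\mu_i)^\top\Sigma_i^{-1}(\boldsymbol\mu_{i+1}-\boldsymbol\mu_i)+(2\boldsymbol\mu^*-\boldsymbol\mu_{i+1})^\top\left(\Sigma_{i+1}^{-1}-\Sigma_i^{-1}\right)\boldsymbol\mu_{i+1}\\
&=\alpha_i(2r_i-s_i-m_i)+\zeta_i(2r_i-s_i)s_i\\
&\ge\alpha_i^2v_i+\zeta_is_i^2 .
\end{aligned}\tag{11}$$

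As $\zeta_i\ge0$, summing gives $\sum_i\alpha_i^2v_i\le B$. This proves the second inequality of (8), because the remaining terms there are nonnegative: if $\lambda_1,\dots,\lambda_d$ are the eigenvalues of $\Sigma^*$, then $-\log\det\Sigma^*+\operatorname{Tr}(\Sigma^*)-d=\sum_j(\lambda_j-1-\log\lambda_j)\ge0$.

On a mistake $m_i\le0$, so (1) gives $\alpha_i\ge\phi/\sqrt{v_i\xi}>0$, and hence $\alpha_i^2v_i\ge\phi^2/(1+\phi^2)$. This proves the first inequality of (8).

For the sharper bound (9), note that on a mistake $\alpha_iv_i=s_i-m_i\ge s_i>0$. By (11) and Lemma 1,
$$P_{i+1}-P_i\ \ge\ s_i^2\left(\frac1{v_i}+\zeta_i\right)=\frac{s_i^2}{u_i}=\phi^2 .$$
All other terms of the sum in (10) are nonnegative, so there are at most $B/\phi^2$ mistakes. ■
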